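# Variable selection at many quantile levels by the validation set approach: a capacity criterion and an arcsine law

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arcsine law; Capacity; Check loss; Cross-validation; Model selection

**Abstract.** At a fixed quantile level, check loss validation is variable-selection consistent when the training set grows and the validation fraction tends to one. We determine the compact sets of levels on which this consistency holds simultaneously. We assume a correctly specified linear model with a regular conditional density and a fixed number of bounded continuous covariates. At least one covariate is active, at least one is inactive, and the active set is the same at all levels considered. Simultaneous consistency holds if and only if the set of levels has zero Riesz capacity of order 1/2. On any other set, including every interval, it fails for every split in which both parts grow. When the inactive covariates are uncorrelated and independent of the active ones, the best limiting success probability on an interval is a power of an arcsine probability. Averaging over two disjoint training sets with a common validation set restores consistency, but the best error probability on an interval has exact order $1/\log n$. Three training sets allow a polynomial rate.

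## 1. Introduction

Shao (1993) proved that cross-validation identifies a linear mean regression model when almost all observations are used for validation. Kim et al. (2025) obtained the corresponding result for quantile regression, using a single split and the check loss $\rho_q(t)=\{q-I(t<0)\}t$. Bousselmi and Ciuperca (2026) extended it to expectiles. Both results concern one fixed level, whereas quantile regression is usually fitted over a range of levels. Guarantees that are uniform over a range exist for penalized estimators tuned by other means (Belloni and Chernozhukov, 2011; Zheng et al., 2015). Park et al. (2017) noted that models selected level by level can be unstable. To our knowledge, the simultaneous behavior of validation has not been determined.

In this work we find exactly how far the theorem of Kim et al. (2025) extends across levels, for regular models with a fixed number of bounded continuous covariates. It extends to compact sets of zero 1/2-capacity and to no others. For example, take independent normal errors and one irrelevant covariate. Then the limiting probability of selecting the true model throughout $[0.1,0.5]$ is at most 0.217, whatever the relative sizes of the two growing samples. We also show that two training sets give consistency at only a logarithmic rate, while three can give a polynomial rate.

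## 2. Variable selection with one training set

We consider independent and identically distributed observations from the model
$$y_i=x_i'\beta_{U_i},\qquad i=1,\dots,n.\tag{1}$$
Here $U_i$ is uniform on $(0,1)$ and independent of $x_i\in\mathbb R^p$, and $x_i'\beta_q$ is the conditional $q$th quantile of $y_i$. The dimension $p$ is fixed and $x_{i1}=1$. The true model is $M^*=\{1,\dots,s\}$. We write $x_i'=(u_i',v_i')$, where $u_i\in\mathbb R^s$ is the active part. Fix $0<a<b<1$ and a nonempty compact set $Q\subset[a,b]$.

The data are split at random into $n_c$ training observations and a validation set $\mathcal V$ of size $n_v$. The candidate models are the subsets $M$ of $\{1,\dots,p\}$ that contain the intercept. A candidate is over-specified if it strictly contains $M^*$, and under-specified if it does not contain $M^*$. Let $\hat\beta_q^M\in\mathbb R^p$ minimize the training check loss among vectors supported on $M$, and put
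$$V_q(\beta)=\frac1{n_v}\sum_{i\in\mathcal V}\rho_q(y_i-x_i'\beta),\qquad CVS_q(M)=V_q(\hat\beta^M_q).\tag{2}$$
The selected model $\hat M_q$ minimizes $CVS_q$. Ties in either minimization may be broken by any jointly measurable rule. We use the following conditions.

- **(A1)** The vector $x_i$ is bounded. The nonconstant part of $u_i$ has a bounded density, and $v_i$ has a uniformly bounded conditional density given $u_i$.
- **(A2)** The conditional density $f(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Also, $f(x'\beta_q\mid x)$ is bounded away from zero, uniformly in $x$ and in $q$ in compact subsets of $(0,1)$.
- **(A3)** We have $2\le s<p$. For $j>s$, $\beta_{q,j}=0$ for all $q$. For $2\le j\le s$, $\beta_{q,j}\ne0$ for all $q\in[a,b]$.
- **(A4)** $n_c\to\infty$ and $n_v\to\infty$.
- **(A5)** $n_c\to\infty$ and $n_v/n\to1$.

Conditions (A1) and (A2) hold, for instance, with independent uniform covariates and normal errors, and they allow heteroscedasticity. Condition (A3) excludes failures caused by an active coefficient passing through zero. Condition (A5) is condition (C2) of Kim et al. (2025), while (A4) allows any splitting ratio.

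Let $\Sigma_0=E(xx')$ and $H(q)=E\{f(x'\beta_q\mid x)xx'\}$. Both are positive definite, and $\beta_q$ and $H(q)$ are locally Lipschitz in $q$. Let $\mathbb G$ be the continuous centered Gaussian process with covariance $\{\min(q,r)-qr\}\Sigma_0$. With the subscript $*$ denoting the active coordinates, define for $j>s$
$$W_j(q)=\ell_j(q)'\mathbb G(q):=\mathbb G_j(q)-H_{j*}(q)H_{**}(q)^{-1}\mathbb G_*(q),$$
and
$$\Pi(Q)=P\{W_j(q)\neq0\text{ for all }q\in Q\text{ and all }j>s\}.\tag{3}$$

Lemma 2.1 states that the zeros of these processes determine whether an over-specified model wins.

**Lemma 2.1.** *Under (A1)–(A4),*
$$\limsup_{n\to\infty}P\{CVS_q(M^*\cup\{j\})\ge CVS_q(M^*)\text{ for all }q\in Q,\ j>s\}\le\Pi(Q).\tag{4}$$
*If (A5) also holds, then*
$$\liminf_{n\to\infty}P\{CVS_q(M)>CVS_q(M^*)\text{ for all }q\in Q,\ M\supsetneq M^*\}\ge\Pi(Q).\tag{5}$$

Inequality (4) is the main difficulty. Under (A5), the scaled score difference converges to a positive multiple of $W_j(q)^2$. This limit is never negative, so weak convergence cannot show that a wrong model wins. We instead describe exactly what happens when the two fits differ by one simplex pivot. We then show that a pivot favoring the larger model occurs somewhere in $Q$.

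Lemma 2.2 shows that under-specified models cause no difficulty.

**Lemma 2.2.** *Under (A1)–(A4), with probability tending to one, $CVS_q(M)>CVS_q(M^*)$ for all $q\in[a,b]$ and all under-specified $M$.*

The energy of a measure $\nu$ is $\mathcal I(\nu)=\iint|q-r|^{-1/2}\nu(dq)\nu(dr)$. The set $Q$ has *zero capacity* if every probability measure on $Q$ has infinite energy.

**Theorem 2.3.** *Under (A1)–(A4),*
$$\limsup_{n\to\infty}P(\hat M_q=M^*\text{ for all }q\in Q)\le\Pi(Q).$$
*If (A5) also holds, the probability converges to $\Pi(Q)$. Under (A1)–(A3), the following statements are equivalent.*

1. *The probability tends to one for some sequence of splits satisfying (A4).*
2. *It tends to one for every sequence of splits satisfying (A5).*
3. *$Q$ has zero capacity.*

By Frostman's theorem, consistency therefore extends to every compact set of Hausdorff dimension below 1/2, and to none of dimension above 1/2. It fails even on a scaled middle-thirds Cantor set, which has Lebesgue measure zero. The capacity criterion for the zeros of Brownian motion itself is classical (Hawkes, 1971; Mörters and Peres, 2010).

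On an interval, the limit can be explicit. Put
$$\alpha(a,b)=\frac2\pi\arcsin\sqrt{\frac{a(1-b)}{b(1-a)}}.\tag{6}$$

**Corollary 2.4.** *Suppose (A1)–(A3) hold.*

1. *If $H(q)$ is a scalar multiple of a fixed matrix, as in location–scale models, then $\Pi([a,b])\le\alpha(a,b)$, with equality when $p-s=1$.*
2. *If $v_i$ is independent of $u_i$ and has uncorrelated coordinates, then $\Pi([a,b])=\alpha(a,b)^{p-s}$.*

## 3. Variable selection with several training sets

We now use a fixed number $B$ of disjoint training sets of size $n_c$, with a common validation set of size $n_v=n-Bn_c$. At each level, $\hat M_q$ minimizes the average of the $B$ scores (2). Write
$$P_B=P(\hat M_q\ne M^*\text{ for some }q\in[a,b]),\qquad\Lambda=\min(n_c,\ n_v/n_c).$$
The positive constants $c$ and $C$ below depend only on the model, $[a,b]$ and $B$.

Under (A5), a wrong selection essentially requires $B$ independent copies of some $W_j$ to be small at the same level. Planar Brownian motion does not hit the origin, but it comes within distance $\varrho$ with probability of order $1/\log(1/\varrho)$ (Spitzer, 1958). Lemma 3.1 shows that no amount of validation data removes this effect.

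**Lemma 3.1.** *Under (A1)–(A4), $P_2\ge c/\log n_c$ for all large $n$.*

Lemma 3.2 gives the upper bounds.

**Lemma 3.2.** *Under (A1)–(A5), for all large $n$, $P_2\le C/\log\Lambda$, and $P_B\le C\Lambda^{-c}$ when $B\ge3$.*

The first of these bounds is sharp throughout the range allowed by (A5).

**Theorem 3.3.** *Under (A1)–(A5), for all large $n$,*
$$\frac c{\log\Lambda}\le P_2\le\frac C{\log\Lambda}.$$
*Under (A1)–(A3), the best order of $P_2$ over all splits satisfying (A4) is $1/\log n$. It is attained by $n_c=\lfloor n^\gamma\rfloor$ for any $0<\gamma<1$. For the same choices, $P_3$ decays polynomially in $n$.*

## 4. Numerical illustration

Table 1 evaluates the second formula of Corollary 2.4. The entries are the best limiting success probabilities with one training set, and they do not depend on the conditional law of the response.

**Table 1.** Values of $\alpha(a,b)^{p-s}$.

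| $[a,b]$ | $p-s=1$ | $p-s=2$ | $p-s=5$ |
|---|---|---|---|
| $[0.49,0.51]$ | 0.821 | 0.674 | 0.373 |
| $[0.45,0.55]$ | 0.610 | 0.372 | 0.084 |
| $[0.10,0.50]$ | 0.216 | 0.047 | $4.7\times10^{-4}$ |
| $[0.10,0.90]$ | 0.071 | 0.005 | $1.8\times10^{-6}$ |

Kim et al. (2025) simulate at the five levels $0.1,\dots,0.5$. Under (A5), the limiting success probability on those five levels is one. On the interval they span, it is given by the third row.

## 5. Discussion

The obstruction comes from the validation procedure. By Lemma A.1, thresholding the full-sample fit of the full model at $n^{-1/4}$ recovers $M^*$ throughout $[a,b]$ with probability tending to one. The failure is also hard to see on a coarse grid, because pointwise consistency under (A5) makes the expected length of the set of wrong levels tend to zero.

Our results concern unpenalized fits, fixed $p$ and continuous covariates. We have not optimized the exponent for $B\ge3$. Its sharp value, and the corresponding questions for discrete designs, remain open.

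## Appendix A. Proofs

Write $m=n_c$ and $\epsilon=(m/n_v)^{1/2}$, and let $\|\cdot\|_\infty$ be the supremum over $[a,b]$. The index $j$ always exceeds $s$. Statements hold for large $n$. Constants may change between occurrences, and further dependence is shown by subscripts.

### A.1. Tools

**(T1)** Let $\chi$ have independent coordinates with densities at most $L$, and let $\Phi$ have $d$ linearly independent rows. Then $\Phi\chi$ has density at most $(CL)^d\det(\Phi\Phi')^{-1/2}$ (Rudelson and Vershynin, 2015, Theorem 1.1).

**(T2)** Let $\chi_1,\dots,\chi_k\in\mathbb R^d$ be independent, with norms and densities at most $L$. The covariance of $k^{-1/2}\sum(\chi_i-E\chi_i)$ has eigenvalues between positive constants. Its density differs from the corresponding normal density by $o(1)$ in supremum norm and in $L^1$, uniformly for fixed $d$ and $L$. This classical local limit theorem follows by Fourier inversion and Scheffé's lemma, because the characteristic functions satisfy $|\varphi_i(t)|\le e^{-c\min(|t|^2,1)}$ and $\int|\varphi_i|^2\le C$.

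**(T3)** Consider the empirical process of $k$ observations over a uniformly bounded, pointwise measurable class of VC type. If all second moments are at most $\varsigma^2\le1$, its expected supremum is at most
$$C\{\varsigma\sqrt{\log(e/\varsigma)}+k^{-1/2}\log(e/\varsigma)\}$$
(Chernozhukov et al., 2014, Corollary 5.1). It can be coupled with its Gaussian limit so that their uniform distance exceeds $k^{-c}$ with probability at most $1/k$ (Berthet and Mason, 2006, Proposition 1).

### A.2. Uniform expansions

For a sample of size $k$, put
$$g(q,\beta)=\frac1k\sum_i x_i\{I(y_i\le x_i'\beta)-q\},\qquad G(q)=\frac1{\sqrt k}\sum_i x_i\{q-I(U_i\le q)\}.$$
The vector $g$ is a subgradient of the average check loss. By (A2) and (T3), for $q\in[a,b]$ and $|\beta-\beta_q|\le\varrho\le1$,
$$|g(q,\beta)+k^{-1/2}G(q)-H(q)(\beta-\beta_q)|\le C|\beta-\beta_q|^2+k^{-1/2}R(\varrho).\tag{7}$$
Here $R(\varrho)$ does not depend on $(q,\beta)$, $ER(\varrho)\le C(\varrho+1/k)^{1/3}$, and $E\|G\|_\infty\le C$.

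From now on these symbols refer to the training set, and a superscript $0$ refers to the validation set. Put $Z_j=\ell_j'G$ and $Z_j^0=\ell_j'G^0$.

**Lemma A.1.** *Outside an event of probability $Cm^{-1/24}$, we have $\|G\|_\infty\le m^{1/24}$ and, uniformly in $q\in[a,b]$ and $M\supseteq M^*$,*
$$\sqrt m(\hat\beta_q^M-\beta_q)_M=H_{MM}^{-1}G_M+O(m^{-1/12}).\tag{8}$$
*If $n_v\ge m$, we also have*
$$2m\{CVS_q(M)-CVS_q(M^*)\}=Z_N'\Gamma_N(Z_N-2\epsilon Z_N^0)+O(m^{-1/24}),\tag{9}$$
*where $N=M\setminus M^*$ and $\Gamma_N=(H_{NN}-H_{N*}H_{**}^{-1}H_{*N})^{-1}$.*

*Proof.* Take $\varrho=m^{-5/12}$. By Markov's inequality, outside an event of the stated probability, $\|G\|_\infty\le m^{1/24}$ and $R(\varrho)\le m^{-1/12}$. With $\Delta=\sqrt m(\beta-\beta_q)$, (7) becomes
$$\sqrt m\,g=H\Delta-G+O(m^{-1/12}).$$
Hence $\Delta'g>0$ when $|\beta-\beta_q|=\varrho$, and by convexity every minimizer lies inside this sphere. Almost surely no fit interpolates more than $|M|$ observations, so $|g_M|\le C/m$ at a minimizer. This proves (8).

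If $n_v\ge m$, the same argument gives $\sqrt m\,g^0=H\Delta-\epsilon G^0+O(m^{-1/12})$. Integrating from $\beta_q$ to $\hat\beta^M_q$, where $\Delta=O(m^{1/24})$, yields
$$2m\{CVS_q(M)-V_q(\beta_q)\}=G_M'H_{MM}^{-1}(G_M-2\epsilon G_M^0)+O(m^{-1/24}).$$
Block inversion gives (9). ∎

*Proof of Lemma 2.2.* By (A3), every under-specified fit is at distance at least $\varrho_0$ from $\beta_q$, for a fixed $\varrho_0>0$ that we may take small. Integrating (7) shows that, when $|\beta-\beta_q|=\varrho_0$,
$$V_q(\beta)-V_q(\beta_q)\ge c\varrho_0^2-n_v^{-1/2}\varrho_0\{\|G^0\|_\infty+R^0(\varrho_0)\}.$$
Outside an event of probability $Cn_v^{-1/2}$, this exceeds $c\varrho_0^2/2$. By convexity the bound persists beyond the sphere. On the other hand, $V_q$ is uniformly Lipschitz, so (8) gives $CVS_q(M^*)-V_q(\beta_q)=o(1)$ uniformly. The lemma follows, with failure probability at most $C(m^{-1/24}+n_v^{-1/2})$. ∎

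### A.3. The limiting processes

The process $\mathbb M(q)=\mathbb G(q)/(1-q)$ is a Gaussian martingale with covariance $\Sigma_0q/(1-q)$. We have $W_j=\theta_j'\mathbb M$, where $\theta_j=(1-q)\ell_j$ is locally Lipschitz and never zero. Thus on $[a,b]$ the variance of $W_j(q)$ lies between positive constants, and
$$(W_j(q),W_j(r))\text{ has density at most }C|q-r|^{-1/2}.\tag{10}$$

**Lemma A.2.**

*(i) The law of $W_j$ on $[a,b]$ is equivalent to that of Brownian motion run with a positive, increasing, bi-Lipschitz deterministic clock.*

*(ii) There is a finite measure $\nu$ on $Q$ with $\mathcal I(\nu)<\infty$ such that, as $\lambda\downarrow0$,*
$$\omega(\lambda):=\max_j\sup_{0<\delta\le1}P\big(W_j\text{ has a zero in }Q,\ \nu\{|W_j|<\delta\}\le\lambda\delta\big)\to0.$$

*(iii) $\Pi(Q)=1$ if and only if $Q$ has zero capacity.*

*Proof.* (i) Replace $\theta_j$ by $\theta_j(a)$ on $[0,a]$, and write
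$$\theta_j'\mathbb M=\int\theta_j'\,d\mathbb M+\int\dot\theta_j'\mathbb M\,dq.$$
In the clock given by the variance of the first term, this is a Brownian motion plus an adapted drift with bounded paths. The law of such a process is absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Theorem 7.4). Two Gaussian laws are either equivalent or singular, by the Feldman–Hájek theorem. This proves (i).

(ii) First let $w$ be a Brownian motion and $Q\subset(0,\infty)$ a compact set. Let $\tau$ be the first zero of $w$ in $Q$, with $\tau=\infty$ if there is none. Put $\nu=P(\tau\in\cdot)$ on $Q$. This measure, the standard choice in capacity estimates, has no atoms. For $r\ge\min Q$, the strong Markov property gives
$$C\delta\ge P(|w(r)|<\delta)\ge\int_{q<r}P(|w(r)-w(q)|<\delta)\,\nu(dq).$$
Dividing by $\delta$ and using Fatou's lemma, we obtain
$$\sup_r\int_{q<r}(r-q)^{-1/2}\nu(dq)<\infty.\tag{11}$$

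Next put
$$\mu(q)=\nu\{r>q:|w(r)|<\delta/2\},\qquad\mu^*(q)=\nu\{r>q:|w(r)-w(q)|<\delta\}.$$
Since $\nu$ has no atoms, $\nu\{q:|w(q)|<\delta/2,\ \mu(q)\le\lambda\delta\}\le\lambda\delta$. If $|w(q)|<\delta/2$, then $\mu(q)\le\mu^*(q)$. Moreover, $\mu^*(q)$ is independent of $w(q)$. Taking expectations gives
$$c\delta\int P\{\mu^*(q)\le\lambda\delta\}\,\nu(dq)\le\lambda\delta.$$
By the strong Markov property again,
$$P(\tau<\infty,\ \nu\{|w|<\delta\}\le\lambda\delta)\le\int P\{\mu^*(q)\le\lambda\delta\}\,\nu(dq)\le C\lambda.$$

Apply this to the image of $Q$ under each clock in (i), transport the measures back, and add them. Property (11) is preserved and implies finite energy. Absolute continuity turns the bound $C\lambda$ into $\omega(\lambda)\to0$.

(iii) If $\Pi(Q)<1$, the measure in (ii) is nonzero, so $Q$ does not have zero capacity. Conversely, let $\mu$ be a probability measure on $Q$ with finite energy. The variable $\mu\{|W_j|<\delta\}$ has mean at least $c\delta$. By (10), its second moment is at most $C\delta^2\mathcal I(\mu)$. It is therefore positive with probability at least $c/\mathcal I(\mu)$. Letting $\delta\downarrow0$ and using compactness gives $\Pi(Q)<1$. ∎

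### A.4. Fits that differ by one pivot

By linear programming duality, a vector $\beta$ supported on $M$ is a training fit for $M$ exactly when there is $\psi\in[q-1,q]^m$ with
$$\sum_i\psi_ix_{i,M}=0,\qquad\psi_i=q-I(y_i<x_i'\beta)\ \text{ whenever }y_i\ne x_i'\beta.\tag{12}$$
Every fit for $M$ then interpolates each observation with $q-1<\psi_i<q$.

Let $\mathcal U$ be the σ-field generated by the validation set and the training pairs $(u_i,U_i)$. Given $\mathcal U$, the training vectors $v_i$ are independent with uniformly bounded densities. Choose a $\mathcal U$-measurable fit $\hat\beta_q$ for $M^*$, with residuals $\hat e_i$ and dual vector $\psi(q)$. Define
$$S_j(q)=\sum_ix_{ij}\psi_i(q),$$
the regression rank score process of Gutenbrunner and Jurečková (1992). Since $S_j=-mg_j(q,\hat\beta_q)+O(1)$, (7) and (8) give, in the uniform norm and jointly in $j$,
$$S_j/\sqrt m=Z_j+o_p(1)\Rightarrow W_j.\tag{13}$$

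Let $D_0=[0,a/2]$. Let $\Omega\in\mathcal U$ be the event that $\|\hat\beta_q-\beta_q\|_\infty\le m^{-1/4}$ and that at least $am/4$ training values $U_i$ lie in $D_0$. Then $P(\Omega)\to1$. By (A2),
$$|y_i-x_i'\beta_q|\ge c|U_i-q|.\tag{14}$$
Hence on $\Omega$ the observations with $U_i\in D_0$ have $\hat e_i\le-c$ and $\psi_i(q)=q-1$ throughout $[a,b]$.

The intercept gives $\sum_i\{q-\psi_i(q)\}=mq$. All the summands lie in $[0,1]$, and all but at most $s$ of them are $0$ or $1$. Therefore, for $q<r$,
$$\#\{i:\psi_i(q)=q,\ \psi_i(r)=r-1\}\ge m(r-q)-2s.\tag{15}$$

Consider the matrix with rows $\psi(q)'$ and $\psi(r)'$. An index counted in (15) and an index with $U_i\in D_0$ give a minor of absolute value $1-r$. By the Cauchy–Binet formula and (T1), when $m|q-r|\ge4s$ the conditional density of $(S_j(q),S_j(r))$ is at most $C/(m|q-r|^{1/2})$. Thus on $\Omega$,
$$P\big(|S_j(q)|<\delta\sqrt m\ \big|\ \mathcal U,\ (v_i:U_i\notin D_0)\big)\le C\delta,\tag{16}$$
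$$P\big(|S_j(q)|<\delta\sqrt m,\ |S_j(q)-S_j(r)|\le2\ \big|\ \mathcal U\big)\le C\delta(m|q-r|)^{-1/2}.\tag{17}$$
Here (16) follows directly from (T1), and it implies (17) when $m|q-r|<4s$.

Fix $0<\eta<1/2$. We call $(q,j)$ *good* if the following three conditions hold.

- **(G1)** Exactly $s$ residuals vanish, on an index set $h$. The matrix $X_h$ with rows $u_i'$, $i\in h$, satisfies $\|X_h^{-1}\|\le1/\eta$. Also, $\psi_i\in[q-1+\eta,q-\eta]$ for $i\in h$, and $|\hat e_i|\ge\eta/m$ for $i\notin h$.
- **(G2)** Let $d$ be supported on $M^*\cup\{j\}$, with $d_j=1$ and $x_i'd=0$ for $i\in h$. Among the ratios $\hat e_i/x_i'd$, $i\notin h$, the smallest positive one $\gamma_+$ and the largest negative one $\gamma_-$ exist and satisfy $|\gamma_\pm|\le1/(\eta m)$.
- **(G3)** $V_q(\hat\beta_q+\gamma_\sigma d)<V_q(\hat\beta_q)$ for a sign $\sigma=\sigma_j(q)$.

The sign is unique by convexity. Since $|d|\le C/\eta$, goodness and the sign depend on the training vectors $v_i$ only through observations with $|\hat e_i|\le C/(\eta^2m)$.

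**Lemma A.3.**

*(i) There is $\kappa=\kappa(\eta)\in(0,1)$ such that, if $(q,j)$ is good and $0<\sigma_j(q)S_j(q)<\kappa$, then $CVS_q(M^*\cup\{j\})<CVS_q(M^*)$.*

*(ii) Under (A4), $\lim_{\eta\downarrow0}\limsup_nP\{(q,j)\text{ is not good}\}=0$ for each $q\in[a,b]$.*

*Proof of (i).* By (G1) and (12), the fit for $M^*$ is unique. Let $i$ attain $\gamma_\sigma$, so that $|x_i'd|\ge\eta^2$. Put $\vartheta=S_j(q)/x_i'd$, which has the sign of $\hat e_i$.

Replace $\psi_i$ by $\psi_i-\vartheta$, and $\psi_h$ by $\psi_h+\vartheta(X_h')^{-1}u_i$. The sum $\sum_l\psi_lu_l$ remains zero, and $\sum_l\psi_lx_{lj}$ becomes $S_j(q)-\vartheta x_i'd=0$. For $\kappa=c\eta^4$, all $s+1$ modified coordinates lie strictly between $q-1$ and $q$.

No residual crosses zero strictly between $\hat\beta_q$ and $\hat\beta_q+\gamma_\sigma d$. The latter point therefore satisfies (12) for $M^*\cup\{j\}$. It is the unique fit, because the $s+1$ interpolated design vectors are linearly independent. Now apply (G3).

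*Proof of (ii).* We first treat (G1) and (G2) by summing over interpolating subsets, following Koenker and Bassett (1978) and Portnoy (2012).

Fix $K$. For each $s$-element set $h$, let $\beta^h$ be the vector supported on $M^*$ that interpolates $h$. Put $A_h=\{|\beta^h-\beta_q|\le K/\sqrt m\}$. By (A2),
$$P(A_h\mid x_i,\ i\in h)\le C_Km^{-s/2}.$$
Almost surely, $\beta^h$ is a fit exactly when
$$\psi_h:=-(X_h')^{-1}\sum_{i\notin h}u_i\{q-I(y_i<x_i'\beta^h)\}\in[q-1,q]^s.$$

Call $i$ *far* if $|U_i-q|>\min(q,1-q)/2$. Let $\mathcal N$ be generated by the set of far indices and the remaining observations. We may assume there are at least $m/3$ far indices. By (14), $A_h\in\mathcal N$, and on $A_h$ the far observations contribute
$$\sum_{i\text{ far}}u_i\{q-I(U_i\le q)\}$$
to the sum defining $\psi_h$.

Given $\mathcal N$, the first coordinate of this vector is a constant minus a binomial variable, with atoms at most $Cm^{-1/2}$. Given also the indicators, its other coordinates have density at most $Cm^{-(s-1)/2}$, by (T2). The first coordinate of $X_h'\psi_h$ is $\sum_{l\in h}\psi_l$, so at most $s+1$ binomial values are compatible with $\psi_h\in[q-1,q]^s$. Since $X_h$ is bounded, for Borel $D\subset[q-1,q]^s$ we get, on $A_h$,
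$$P(\psi_h\in D\mid\mathcal N)\le Cm^{-s/2}\sup_t\operatorname{vol}_{s-1}\Big(D\cap\Big\{\sum_l\psi_l=t\Big\}\Big).\tag{18}$$
For the whole cube this is at most $Cm^{-s/2}$. For its boundary layer of width $\eta$ it is at most $C\eta m^{-s/2}$, because $s\ge2$.

Let $E_h$ be the event that $\beta^h$ violates a requirement of (G1) or (G2) other than the one on $\psi_h$. By (14), $A_h\cap E_h\in\mathcal N$. Condition on the observations in $h$, and suppose that $A_h$ holds and $\|X_h^{-1}\|\le1/\eta$. Each other observation has a residual smaller than $\eta/m$ in absolute value with probability at most $C\eta/m$. Its ratio lies in $(0,1/(\eta m)]$ with probability at least $cE|x'd|/(\eta m)\ge c/(\eta m)$, and likewise for the negative interval. Therefore
$$P(A_h\cap E_h)\le C_Km^{-s/2}\{P(\|X_h^{-1}\|>1/\eta)+\eta+e^{-c/\eta}\}.$$

Combine this with (18) and sum over the at most $m^s$ sets $h$. Some $\beta^h$ is a fit, and all fits are within $O_p(m^{-1/2})$ of $\beta_q$ by (8). Letting $n\to\infty$, $\eta\downarrow0$ and $K\to\infty$, in this order, proves the assertion for (G1) and (G2).

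For (G3), fix $\eta$ and work on the event that (G1) and (G2) hold. Put
$$w_n=(1/m+1/n_v)^{1/2},\qquad\xi=\{H(q)(\hat\beta_q-\beta_q)-n_v^{-1/2}G^0(q)\}/w_n.$$
By (7) with $\varrho=m^{-1/4}$, uniformly in $\gamma\in[\gamma_-,\gamma_+]$,
$$d'g^0(q,\hat\beta_q+\gamma d)=w_n\{d'\xi+o_p(1)\}.$$
The vector $\xi$ is $\mathcal U$-measurable, and (8) gives $\xi_*\Rightarrow N\{0,q(1-q)E(uu')\}$. With $z_h=(x_{ij})_{i\in h}$, we have
$$d'\xi=\xi_j-z_h'(X_h')^{-1}\xi_*,\qquad|(X_h')^{-1}\xi_*|\ge c|\xi_*|.$$
By (T1), the density of $d'\xi$ given $\mathcal U$ is at most $C/|\xi_*|$, so $1/|d'\xi|=O_p(1)$. Except on an event of vanishing probability, $V_q$ is thus strictly monotone along the segment. This gives (G3). ∎

### A.5. Proofs for Section 2

*Proof of Lemma 2.1.* Under (A5), the right side of (9) is at least $c|Z_N|^2-o_p(1)$ uniformly. Hence (5) follows from (13), the continuity of the $W_j$ and the compactness of $Q$.

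To prove (4), take $\nu$ from Lemma A.2 and fix $\lambda,\eta,\zeta,\delta\in(0,1/2)$. The measure $\nu$ has finite energy and no atoms. We can therefore choose disjoint closed intervals $J_1<\dots<J_k$ in $[a,b]$, with union $J$, such that
$$\nu(Q\setminus J)\le\zeta,\qquad\sum_l\mathcal I(\nu|_{J_l})\le\zeta.\tag{19}$$
Choose nondegenerate closed intervals $D_1,\dots,D_k\subset(0,1)$ with $D_0<J_1<D_1<\dots<J_k<D_k$. Add to $\Omega$ the requirement that each $D_r$ contains at least half its expected number of training values $U_i$.

*Step 1: shifting the scores.* Let $T_r=\sum_{U_i\in D_r}v_i$. Let $\mathcal F$ be generated by $\mathcal U$ and the $v_i$ with $U_i\notin\bigcup_rD_r$. On $\Omega$, (14) shows that for $q\in J_l$, goodness and $\sigma_j(q)$ are $\mathcal F$-measurable. The same is true of
$$(S_j(q))_{j>s}-\sum_{r=0}^k\{q-I(r<l)\}T_r.$$

For $t\in\mathbb R^k$, let $\mathcal E(t)$ be the event that, for some $j$ and $l$,
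$$\nu\big\{q\in J_l:(q,j)\text{ is good},\ 0<\sigma_j(q)\{S_j(q)+t_l\}<\kappa\big\}>0.$$
By Lemma A.3(i), it suffices to show that $\limsup P\{\mathcal E(0)^c\}\le\Pi(Q)$.

Set $t_0=t_{k+1}=0$. Adding $t_r-t_{r+1}$ to every coordinate of $T_r$, for each $r$, adds $t_l$ to every $S_j$ on $J_l$. Given $\mathcal F$, the $T_r$ are independent. If $\max_l|t_l|\le2\delta\sqrt m$, (T2) shows that these translations change their joint law by at most $C_\zeta\delta+o(1)$ in total variation. Hence
$$P\{\mathcal E(0)^c\}\le P\{\mathcal E(t)^c\}+C_\zeta\delta+o(1)\tag{20}$$
uniformly over such $t$. We now take the $t_l$ uniform on $[-2\delta\sqrt m,2\delta\sqrt m]$, independent of each other and of the data.

*Step 2: the chance of a successful shift.* For fixed $j$, let $F_l$ be the set of good $q\in J_l$ with $|S_j(q)|<\delta\sqrt m$. Put $\Xi_j=\sum_l\nu(F_l)$ and
$$Y_j=\sum_l(\nu\times\nu)\{(q,r)\in J_l^2:|S_j(q)|<\delta\sqrt m,\ |S_j(q)-S_j(r)|\le2\}.$$
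The functions
$$\phi_l(z)=\nu\big\{q\in F_l:0<\sigma_j(q)\{S_j(q)+z\}<\kappa\big\}$$
vanish outside $[-2\delta\sqrt m,2\delta\sqrt m]$. They satisfy $\sum_l\int\phi_l=\kappa\Xi_j$ and $\sum_l\int\phi_l^2\le\kappa Y_j$. If $\Xi_j>0$, the Cauchy–Schwarz inequality shows that the sets $\{\phi_l>0\}$ have total length at least $\kappa\Xi_j^2/Y_j$. By the independence of the $t_l$,
$$P\{\mathcal E(t)^c\mid\text{data}\}\le\exp\Big(-\frac{\kappa\Xi_j^2}{4\delta\sqrt m\,Y_j}\Big).\tag{21}$$

*Step 3: taking limits.* Put
$$\pi(\eta)=\max_j\limsup_n\int P\{(q,j)\text{ is not good}\}\,\nu(dq).$$
By Lemma A.3(ii), Fatou's lemma and dominated convergence, $\pi(\eta)\to0$ as $\eta\downarrow0$. From (16), (17) and (19),
$$E\big[\nu\{|S_j|<\delta\sqrt m\}-\Xi_j;\ \Omega\big]\le C\delta\{\zeta+\pi(\eta)+o(1)\},\qquad E[Y_j;\Omega]\le C\delta\zeta/\sqrt m.$$
The constant $C$ does not depend on $\lambda,\eta,\zeta$ or $\delta$.

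The map $w\mapsto\nu\{|w|<\delta\}$ is lower semicontinuous in the uniform norm. So (13) and Lemma A.2(ii) give
$$\limsup_nP\big(\nu\{|S_j|<\delta\sqrt m\}\le2\lambda\delta\text{ for all }j\big)\le\Pi(Q)+p\,\omega(2\lambda).$$
Outside this event, and apart from exceptions bounded by Markov's inequality, some $j$ has $\Xi_j\ge\lambda\delta$ and $Y_j\le\delta\sqrt{\zeta/m}$. Thus (20) and (21) yield
$$\limsup_nP\{\mathcal E(0)^c\}\le\Pi(Q)+p\,\omega(2\lambda)+\frac{C\{\zeta+\pi(\eta)\}}\lambda+C\sqrt\zeta+e^{-\kappa\lambda^2/(4\sqrt\zeta)}+C_\zeta\delta.$$
Let $\delta$, $\zeta$, $\eta$ and $\lambda$ tend to zero, in this order. ∎

*Proof of Theorem 2.3.* Combine Lemmas 2.1, 2.2 and A.2(iii). ∎

*Proof of Corollary 2.4.* In the first case $\ell_j$ is constant, so $W_j$ is a multiple of a Brownian bridge. In the second case $f(y\mid x)$ depends on $x$ only through $u$, which gives $\ell_j(q)'x=x_j-Ex_j$. The $W_j$ are then independent multiples of Brownian bridges.

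A bridge can be written as $(1-q)w\{q/(1-q)\}$ with $w$ a Brownian motion. By Lévy's arcsine law, $w$ has no zero in $[t_1,t_2]$ with probability $(2/\pi)\arcsin\sqrt{t_1/t_2}$. This gives (6). ∎

### A.6. Proofs for Section 3

A superscript $l\ge1$ now identifies the training set.

*Proof of Lemma 3.1.* Fix $j$. Let $\mathcal U$ and $\Omega$ refer to both training sets, and let $\mathcal F$ be generated by $\mathcal U$ and the $v_i$ with $U_i\notin D_0$. In training set $l$, put
$$T^l=\sum_{U_i\in D_0}\{x_{ij}-E(x_{ij}\mid u_i)\}.$$
On $\Omega$ we have $S_j^l(q)=(1-q)\{L^l(q)-T^l\}$, where $L^l$ is $\mathcal F$-measurable. By (13), $\|L^l\|_\infty=O_p(\sqrt m)$.

Let $Q_n$ consist of the levels in $[a,b]$ that are good for both training sets and satisfy $|L^l(q)|\le K\sqrt m$ for $l=1,2$. By Lemma A.3(ii), we can fix $\eta$ and $K$ so that, with probability at least $3/4$, $\Omega$ holds and $Q_n$ has length $|Q_n|\ge(b-a)/2$.

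For each $q\in Q_n$, Lemma A.3(i) gives an $\mathcal F$-measurable open square of side $\kappa$, with a corner at $(L^1(q),L^2(q))$. If $(T^1,T^2)$ lies in this square, both scores strictly favor $M^*\cup\{j\}$ at $q$. By the Cauchy–Schwarz inequality, the union of these squares has area at least $\kappa^2|Q_n|^2/Y$. Here $Y$ is the area of
$$\{(q,r)\in[a,b]^2:|L^l(q)-L^l(r)|\le2\text{ for }l=1,2\}.$$

Now
$$L^l(q)-L^l(r)=\sum_ix_{ij}\Big\{\frac{\psi_i(q)}{1-q}-\frac{\psi_i(r)}{1-r}\Big\}.$$
By (15), at least $m|q-r|-2s$ of these coefficients have absolute value at least one. The two training sets are independent given $\mathcal U$, so (T1) gives
$$E[Y;\Omega]\le C\iint\min\{1,(m|q-r|)^{-1}\}\,dq\,dr\le\frac{C\log m}m.$$
With probability at least $1/2$, the union of squares therefore has area at least $cm/\log m$. By (T2), the density of $(T^1,T^2)$ given $\mathcal F$ is at least $c/m$ on this union. Hence $P_2\ge c/\log m$. ∎

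*Proof of Lemma 3.2.* By (T3), we can couple $G^0,\dots,G^B$ with independent copies of $\mathbb G$. For some $c_1\in(0,1/24]$, the uniform errors are at most $m^{-c_1}$ outside an event of probability $C/m$.

Discard the exceptional events of this coupling, of Lemma A.1 and of Lemma 2.2. Discard also the event $\|G^0\|_\infty>\epsilon^{-1/2}$. Their total probability is at most $C\Lambda^{-c}$. In (9), use
$$Z'\Gamma(Z-2\epsilon Z^0)\ge\tfrac12Z'\Gamma Z-2\epsilon^2Z^{0\prime}\Gamma Z^0.$$
A wrong selection at $q$ then forces $\sum_lZ_j^l(q)^2\le C(\epsilon+m^{-1/24})$ for some $j$. Thus $\mathbf W=(W^1_j,\dots,W_j^B)$ enters the ball of radius $\varrho=\Lambda^{-c}$ about the origin during $[a,b]$.

Let $\tau$ be the first entrance time in $[a,b]$. The expected time spent in the ball during $[a,(1+b)/2]$ is at most $C\varrho^B$. Outside an event of probability $C\varrho^{1/2}$, entrance occurs with $\max_l|\mathbb M^l(\tau)|\le\varrho^{-1/2}$, if it occurs at all.

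In that case, condition on the past at $\tau$ and take $\varrho^2\le t\le\varrho$. The coordinates of $\mathbf W(\tau+t)$ are independent normal variables. Their variances are of order $t$, and their means are $O(\varrho+t\varrho^{-1/2})=O(\sqrt t)$. The conditional expected time spent in the ball is therefore at least
$$c\int_{\varrho^2}^{\varrho}(\varrho/\sqrt t)^B\,dt.$$
This equals $c\varrho^2\log(1/\varrho)$ for $B=2$, and is at least $c\varrho^2$ for $B\ge3$. The entrance probability is at most $C\varrho^{1/2}+C/\log(1/\varrho)$ in the first case, and $C\varrho^{1/2}+C\varrho^{B-2}$ in the second. Summing over $j$ completes the proof. ∎

*Proof of Theorem 3.3.* Given Lemmas 3.1 and 3.2, only the bound $P_2\ge c/\log\Lambda$ remains. If $\epsilon^2<m^{-c_1/2}$, then $\Lambda\ge m^{c_1/2}$ and Lemma 3.1 applies.

Otherwise $\Lambda=\epsilon^{-2}\le m^{c_1/2}$. Fix $j$ and use the preceding coupling. The time that $(W_j^1,W_j^2)$ spends in $[\epsilon/2,\epsilon]^2$ during $[a,b]$ has mean at least $c\epsilon^2$. By (10), its second moment is at most
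$$C\iint\min(\epsilon^2,\epsilon^4/|q-r|)\,dq\,dr\le C\epsilon^4\log(1/\epsilon).$$
The square is therefore visited with probability at least $c/\log\Lambda$. Independently, $1\le W_j^0\le2$ throughout $[a,b]$ with a fixed positive probability, by Lemma A.2(i).

When both events occur, at a level where the square is visited we have
$$\sum_{l=1}^2W_j^l(W_j^l-2\epsilon W_j^0)\le-\epsilon^2.$$
The errors in (9) and in the coupling are $O(m^{-c_1})=o(\epsilon^2)$. Outside their exceptional events, the averaged score thus strictly favors $M^*\cup\{j\}$. Hence
$$P_2\ge c/\log\Lambda-Cm^{-c_1}\ge c/(2\log\Lambda).\qquad∎$$
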